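# A Sharp Mixing Threshold for the Horizon Dependence of Tile-Coding Offline Policy Evaluation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the bias of the tile-coding direct method for offline policy evaluation (OPE) over long horizons. Miyaguchi (2021) bounded its normalized bias by $O(H\varepsilon)$, where $H$ is the effective horizon and $\varepsilon$ is the $L^1$ error of approximating the density ratio on the tiles. We determine how far mixing of the target chain can improve this bound. Suppose one step of that chain has maximal correlation at most $\rho<1$, and the density ratio varies by a factor of at most $M$ within each tile. There is then a phase transition at $\rho^2S(M)=1$, where $S$ is Specht's ratio. In the worst case over environments and tilings, the factor $H$ improves to $\min\{H,\ln(1/\varepsilon)\}$ below the threshold, to $\sqrt H+\min\{H,\ln(1/\varepsilon)\}$ at it, and not at all above it. Our upper and lower bounds match up to constants, also across the critical window. On dyadic grids with uniform data and a stationary start, the same threshold decides whether the bias vanishes in every such environment when the horizon is unbounded.

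## 1 Introduction

Tile coding evaluates a policy by partitioning the state-action space, fitting a finite Markov model to the logged transitions, and reporting the value of that model. Miyaguchi (2021) showed that the asymptotic error of a linear direct method is an inner product of a Bellman residual and a density-ratio residual. For tile coding, with values normalized to $[0,1]$, this gives

$$
|\text{bias}|\le(1+2H)\,\varepsilon, \tag{1}
$$

where $H=1/(1-\gamma)$ and $\varepsilon$ is the $L^1$ norm of the density-ratio residual. That paper's consistency and rate results for tile coding (Propositions 10 and 11) both rest on (1).

The factor $H$ bounds the range of the fitted Q-function. One expects to replace it by a mixing time when the target chain forgets its past quickly. However, the fitted Q-function belongs to the aggregated chain, which redraws the state from the *data* distribution within its tile after every step. Redrawing can concentrate probability faster than the dynamics disperse it.

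We identify exactly when this happens. Under the two assumptions of Section 2.2, our contributions are as follows.

- We find the worst-case bias up to constants, jointly in $\varepsilon$, $H$ and the distance from an explicit threshold (Theorem 1).
- At or above the threshold, and for any unbounded sequence of horizons, we construct one exponentially mixing environment in which refining the tiles does not remove the bias (Theorem 2).
- Below the threshold, for small $\varepsilon$ and independent transitions, we give a horizon-free finite-sample bound (Theorem 3).

Section 2 fixes the setting, Section 3 states the results, and Section 4 discusses earlier work. Full proofs are in the appendices.

## 2 Preliminaries

### 2.1 Problem Setting

Let $\mathcal X$ be the state-action space, $P$ its transition kernel under the target policy, $p_0$ the initial law, and $\gamma\in[0,1)$. Rewards lie in $[0,1]$ and have mean $\bar r$. We write $\langle h\rangle_\nu=\int h\,d\nu$. The occupancy and the normalized value are

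$$
\nu:=(1-\gamma)\sum_{t\ge0}\gamma^tp_0P^t,\qquad J:=\langle\bar r\rangle_\nu .
$$

Thus $\nu$ is stationary for $P_\gamma(x,\cdot):=\gamma P(x,\cdot)+(1-\gamma)p_0$. Let $\mu$ be the data marginal and $w=d\nu/d\mu$.

A *tiling* is a partition of $\mathcal X$ into $K$ tiles of positive $\mu$- and $\nu$-mass. A *tile function* is constant on each tile. The estimator $\hat J$ is the normalized value of the empirical Markov reward process on the tiles.

**Definition 1 (Projected value and residual).** Let $\nu^\sharp$ be the unique probability measure that is proportional to $\mu$ on each tile $B$ and satisfies $\nu^\sharp(B)=(\nu^\sharp P_\gamma)(B)$. The projected value is $J^\sharp:=\langle\bar r\rangle_{\nu^\sharp}$. The density-ratio residual is $R_\chi:=w-w^\sharp$, where $w^\sharp=\nu(B)/\mu(B)$ on $B$.

The value $J^\sharp$ is the large-sample limit of $\hat J$. The bias $J^\sharp-J$ is $1-\gamma$ times the asymptotic error in Theorem 6 of Miyaguchi (2021).

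### 2.2 Assumptions

Fix $\rho\in(0,1)$ and $M>1$.

**Assumption 1 (Target mixing).** If $X\sim\nu$ and $X'\sim P(X,\cdot)$, then $\operatorname{Corr}(h(X),h'(X'))\le\rho$ for all nonconstant square-integrable $h,h'$.

For stationary $p_0$, this says that $P$ has norm at most $\rho$ on the centered functions of $L^2(\nu)$.

**Assumption 2 (Contrast).** On every tile, $\operatorname{ess\,sup}w\le M\operatorname{ess\,inf}w$.

**Definition 2 (Drift and amplification).** Specht's ratio and its logarithm are

$$
S(M):=\frac{(M-1)M^{1/(M-1)}}{e\ln M},\qquad \kappa:=\ln S(M).
$$

The drift and the amplification are

$$
\Delta:=\ln\big(\rho^2S(M)\big),\qquad \Gamma:=H\Delta_++\frac1{|\Delta|+H^{-1/2}} .
$$

For $M=2,10,100$, the drift vanishes at $\rho\approx0.971,\ 0.734,\ 0.347$, respectively.

## 3 Main Results

### 3.1 Worst-Case Bias

Let $\mathfrak B(\varepsilon,H)$ be the supremum of $|J^\sharp-J|$ over all environments, data marginals and tilings that satisfy Assumptions 1 and 2 and $\|R_\chi\|_{L^1(\mu)}\le\varepsilon$.

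**Theorem 1.** For all $0<\varepsilon\le1/4$ and $H\ge1$,

$$
\mathfrak B(\varepsilon,H)\asymp\min\Big\{1,\ \varepsilon\Gamma+\varepsilon\min\{H,\ln(1/\varepsilon)\}\Big\}.
$$

The constants depend only on $M$ and on a compact subinterval of $(0,1)$ containing $\rho$. The lower bound holds with finitely many states, one action and stationary $p_0$.

For fixed $(\rho,M)$, there are three phases.

| Phase | Order of the worst-case bias (capped at 1) |
|---|---|
| $\rho^2S(M)<1$ | $\varepsilon\min\{H,\ln(1/\varepsilon)\}$ |
| $\rho^2S(M)=1$ | $\varepsilon\sqrt H+\varepsilon\min\{H,\ln(1/\varepsilon)\}$ |
| $\rho^2S(M)>1$ | $\varepsilon H$ |

*Proof. (Sketch)* Follow $\ln(d\nu^\sharp/d\nu)$ along the aggregated chain. Redrawing raises it by at most $\kappa$ on average. On sets of small $\nu$-mass, a true transition lowers it on average by at least about $2\ln(1/\rho)$. Both bounds can be approached at once, which produces a random walk with drift $\Delta$. Excursions of this walk start at rate $\varepsilon$ and have discounted length of order $\Gamma$. See Appendices A and B. ∎

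### 3.2 Consistency with Growing Horizons

The worst environment in Theorem 1 depends on the tiling. We now fix the environment and refine the tiles.

Let $\mathcal E(\rho,M)$ consist of the environments on $[0,1)^d$ that have uniform $\mu$ and stationary $p_0$, satisfy Assumption 1, and have $\operatorname{ess\,sup}w\le M\operatorname{ess\,inf}w$ globally. In this class, neither $w$ nor $J$ depends on $\gamma$. Given horizons $(H_m)$, let $J^\sharp_m$ be the projected value at horizon $H_m$ on the grid of side $2^{-m}$.

**Theorem 2.** Let $d\ge1$. Then $J_m^\sharp\to J$ in every environment of $\mathcal E(\rho,M)$ if and only if

$$
\rho^2S(M)<1\qquad\text{or}\qquad\sup_mH_m<\infty .
$$

If both conditions fail, then for each $\zeta>0$ some environment in the class has $J\le\zeta$ and $\limsup_mJ^\sharp_m=1$. If $\rho^2S(M)>1$ and $\sum_m1/H_m<\infty$, the limit superior can be replaced by a limit.

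At or above the threshold, therefore, the horizon cannot be allowed to grow at any rate, however slow.

### 3.3 Finite Samples

Let $\mu_*$ and $\nu_*$ be the smallest tile masses under $\mu$ and $\nu$.

**Theorem 3.** Suppose the $n$ transitions are i.i.d., $0<\delta<1$, and $n\mu_*\ge8\ln(4K/\delta)$. With probability at least $1-\delta$,

$$
|\hat J-J^\sharp|\le(1+\Lambda)\sqrt{\frac{\ln(4K/\delta)}{n\mu_*}},
$$

where one can always take $\Lambda=H$. If Assumptions 1 and 2 hold, $\rho^2S(M)<1$ and $\|R_\chi\|_{L^1(\mu)}\le\varepsilon_0$, one can take $\Lambda=C\ln(e/\nu_*)$. Here $\varepsilon_0,C>0$ depend only on $(\rho,M)$.

**Corollary 4.** Use i.i.d. transitions and grids with $m=m(n)\to\infty$ and $K=2^{md}\le\sqrt n$.

1. If $\rho^2S(M)<1$, then $\hat J\to J$ in probability throughout $\mathcal E(\rho,M)$, for any horizons.
2. If $\rho^2S(M)>1$ and $H_m=m^2$, then for each $\zeta>0$ some environment of $\mathcal E(\rho,M)$ has $J\le\zeta$ and $\hat J\to1$ in probability.

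*Proof.* Combine Theorems 2 and 3, using $\mu_*=1/K$, $\nu_*\ge1/(MK)$ and $\|R_\chi\|_{L^1(\mu)}\to0$. ∎

## 4 Related Work

**Error bounds through the density ratio.** The closest result is (1), which needs no mixing. Van der Laan and Kallus (2026) study a KL-projected occupancy recursion, whose fixed point for tile functions is $\nu^\sharp$. Their discounted bound also multiplies the approximation error by $H$. We know of no earlier work that locates the threshold for removing this factor or gives matching rates around it.

**Mixing and distribution shift.** Horizon factors can be avoided or reduced when the projection uses the stationary distribution (Tsitsiklis and Van Roy, 1999; Van Roy, 2006). Off-policy projections can be much worse (Kolter, 2011; Amortila et al., 2023). In our setting, the usual $L^2$ contraction argument gives a bias of $O(\sqrt\varepsilon)$ when $\rho^2(M+1)^2/(4M)<1$. Theorem 1 sharpens both the rate and the condition.

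Jia et al. (2024) show that aggregation can increase concentrability exponentially in finite-horizon problems. Our examples use related repeated reweighting, subject to a prescribed mixing rate and a vanishing residual. Gaitonde and Mossel (2025) use restarts to recover a stationary law after arbitrary corruption of a small set of states.

**Techniques.** The constant $S(M)$ comes from the reverse arithmetic–geometric mean inequality of Specht (1960). Our use of $2\ln(1/\rho)$ as an entropy rate parallels the inequality of Avez (1976) for random walks on groups. Appendix D follows the two-norm method of Lasota and Yorke (1973) and Keller and Liverani (1999).

## 5 Concluding Remarks

The sign of $\ln(\rho^2S(M))$ decides whether mixing protects tile coding from long horizons.

The results have several limitations. The lower bounds concern this estimator and are not information-theoretic. Theorem 1 places no limit on the number of tiles. Our examples are not reversible, and reversible chains may have a different threshold. Finally, Assumption 1 is a one-step condition, so it excludes nontrivial deterministic dynamics.

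## A Proof of Theorem 1: Upper Bound

Unmarked averages and norms refer to $\nu$. The constants $c,C>0$ may change between lines and have the dependence stated in Theorem 1.

### A.1 Notation and the Cost of Redrawing

Let $\Pi$ be the $\nu$-average over tiles, and put $a:=w^\sharp/w$. On a tile $B$, $a$ is the density of $\mu(\cdot|B)$ with respect to $\nu(\cdot|B)$. Hence

$$
\Pi a=1,\qquad M^{-1}\le a\le M,\qquad\|a-1\|_1=\|R_\chi\|_{L^1(\mu)}\le\varepsilon .
$$

Define two positive operators with values in the tile functions:

$$
(Uh)|_B:=\frac{\gamma\langle h\,P(\cdot,B)\rangle}{\nu(B)},\qquad (Wh)|_B:=\frac{\langle h\,P_\gamma(\cdot,B)\rangle}{\nu(B)} .
$$

Then $W1=1$, $\langle Wh\rangle=\langle h\rangle$ and $\|Uh\|_1\le\gamma\|h\|_1$. Moreover, $W=U$ on centered functions.

For centered $h$ and a tile function $\varphi$, Assumption 1 and $\gamma\nu P\le\nu$ give

$$
\langle\varphi Wh\rangle=\gamma\,\mathbb E[h(X)\varphi(X')]\le\rho\|h\|_2\|\varphi\|_2. \tag{2}
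$$

If instead $h,\varphi\ge0$ both vanish outside a set $\Omega$, centering $h$ in (2) yields

$$
\langle\varphi Uh\rangle\le\langle\varphi Wh\rangle\le(\rho+\nu(\Omega))\|h\|_2\|\varphi\|_2. \tag{3}
$$

Put $g:=d\nu^\sharp/d\nu$ and $f:=\Pi g$. Definition 1 becomes

$$
g=af,\qquad f=Wg,\qquad\langle g\rangle=1,
$$

and $|J^\sharp-J|\le\min\{1,\|g-1\|_1\}$.

We also have $f>0$. Indeed, $f\ge Wf/M$ shows that $W1_{\{f>0\}}$ vanishes on $\{f=0\}$. It is at most one and has mean $\nu(f>0)$, so it equals $1_{\{f>0\}}$. By (2), this indicator is constant.

**Proposition 5.** Let $a>0$ be a random variable with $\mathbb Ea=1$ and $\operatorname{ess\,sup}a\le M\operatorname{ess\,inf}a$. Then $\mathbb E[a\ln a]\le\kappa$, with equality when $a$ takes the two values

$$
a_+=\frac{M-1}{\ln M},\qquad a_-=\frac{a_+}M .
$$

Moreover, there is $c_0=c_0(M)\in(0,\kappa]$ such that, for $0<s\le1/2$,

$$
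\mathbb Ea^{1-s}\ge e^{-s(\kappa-c_0s)},\qquad \mathbb Ea^{1+s}\le e^{s\kappa+s^2\ln^2M/8}. \tag{4}
$$

*Proof.* Let $l=\operatorname{ess\,inf}a$. By convexity, moving the law of $a$ to $\{l,Ml\}$ while preserving its mean cannot decrease $\mathbb E[a\ln a]$. The resulting value is

$$
\ln l+\frac{M(1-l)\ln M}{M-1}.
$$

It is maximized at $l=a_-\in(1/M,1)$, where it equals $\kappa>0$.

Now let $\tilde{\mathbb E}=\mathbb E[a\,\cdot\,]$. Under this law, $Y=\ln a$ has mean $D\in[0,\kappa]$, some variance $\sigma^2$, and range at most $\ln M$. Hoeffding's lemma gives the second bound in (4).

For the first, use $1+x+cx^2\le e^x\le1+x+Cx^2$ on $|x|\le\ln M$. Since $\tilde{\mathbb E}e^{-Y}=1$, we get $D\le C\sigma^2$. Thus, for some $c'\in(0,1]$,

$$
\tilde{\mathbb E}e^{-sY}\ge e^{-sD}(1+cs^2\sigma^2)\ge e^{-sD(1-c's)}\ge e^{-s\kappa(1-c's)} .\qquad∎
$$

### A.2 Reduction to Large Weights

Put $F:=(f-4)_+$, $G:=(g-4)_+$ and $\Omega:=\{F>0\}\cup\{G>0\}$.

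**Lemma 6.** $\nu(\Omega)\le C\varepsilon$.

*Proof.* Let $X\sim\nu$, $Y\sim P_\gamma(X,\cdot)$ and $Z=g(X)/f(Y)$. Then $Y\sim\nu$, $\mathbb EZ=\langle Wg/f\rangle=1$ and $\mathbb E\ln Z=\langle\ln a\rangle$. Therefore

$$
\mathbb E[Z-1-\ln Z]=\langle a-1-\ln a\rangle\le C\varepsilon .
$$

Let $\varphi$ be $\ln f$ clipped to $[\ln2,\ln3]$. We have $\ln f(X)-\ln f(Y)=\ln Z-\ln a(X)$, and $\min\{1,\ln^2z\}\le C(z-1-\ln z)$ for $z>0$. With (2), this gives

$$
2(1-\rho)\operatorname{Var}_\nu\varphi\le\mathbb E(\varphi(X)-\varphi(Y))^2\le C\varepsilon .
$$

Markov's inequality gives $\nu(f\le2)\ge1/2$, so $\nu(f\ge3)\le C\varepsilon$. Finally, $\Omega\subset\{f\ge3\}\cup\{a>4/3\}$. ∎

**Lemma 7.** $\|g-1\|_1\le C\varepsilon\min\{H,\ln(1/\varepsilon)\}+2\langle G\rangle$.

*Proof.* Observe that $|g\wedge4-f\wedge4|\le4|a-1|$. By Jensen's inequality,

$$
f\wedge4\ge W(g\wedge4)\ge W(f\wedge4)-4W|a-1| .
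$$

So the centered function $b:=(I-W)(f\wedge4)$ has negative part of mass at most $4\varepsilon$. Hence $\|b\|_1\le8\varepsilon$, and also $|b|\le4$. It follows that

$$
\big\|f\wedge4-\langle f\wedge4\rangle\big\|_1\le\sum_{k\ge0}\|W^kb\|_1\le\sum_{k\ge0}\min\{8\varepsilon\gamma^k,4\rho^k\}\le C\varepsilon\min\{H,\ln(1/\varepsilon)\}.
$$

To finish, center each term of $g=f\wedge4+(g\wedge4-f\wedge4)+G$. ∎

Since $\langle g-4\rangle<0$, we have $f-4=W(g-4)\le U(g-4)$. Thus $F\le UG$. Combining this with $G\le aF+4|a-1|$ gives $\langle G\rangle\le\gamma\langle G\rangle+4\varepsilon$, that is,

$$
\langle G\rangle\le4H\varepsilon. \tag{5}
$$

### A.3 The Entropy Balance

The next lemma is the main step. The term $c_0s$ in it, which comes from the fluctuation of $\ln a$, produces the $\sqrt H$ at the threshold.

**Lemma 8.** There is $C_1>0$ such that, whenever $0<s\le1/2$ and $c_0s-\Delta-C_1\varepsilon>0$,

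$$
\langle G\rangle\le C\varepsilon\left(\frac1{c_0s-\Delta-C_1\varepsilon}+sH\right).
$$

*Proof.* We may assume $\langle G\rangle>0$. Put

$$
p=1-s,\qquad\psi(x)=\frac{x-x^p}s,\qquad\theta(x)=\frac{e^{sx}-1}s,\qquad I_G=\langle G^p\rangle,\qquad I_F=\langle F^p\rangle .
$$

We have $x^p\ln x\le\psi(x)\le x\ln x$. Uniformly in $s$, the function $\psi$ is bounded on bounded sets and Lipschitz on compact subsets of $(0,\infty)$. We bound $\langle\psi(G)\rangle-\langle\psi(F)\rangle$ from both sides.

*Step 1: redrawing.* On a tile with $f\ge8M$, we have $G=F\tilde a$, where

$$
\tilde a=a+4(a-1)/F\in[1/(2M),2M],\qquad\Pi\tilde a=1 .
$$

On such a tile,

$$
\begin{aligned}
\Pi\psi(G)-\psi(F)&=F^p\,\Pi\psi(\tilde a)\\
&\le F^p\,\Pi\psi(a)+C&&(|\tilde a-a|\le C/F)\\
&\le\theta(\kappa-c_0s)\,F^p\,\Pi a^p+C&&(\text{by (4)})\\
&\le\theta(\kappa-c_0s)\,\Pi G^p+C .
\end{aligned}
$$

These tiles lie in $\Omega$. On the other tiles, $F$ and $G$ are at most $8M^2$ and vanish outside $\Omega$. Lemma 6 therefore gives

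$$
\langle\psi(G)\rangle-\langle\psi(F)\rangle\le\theta(\kappa-c_0s)I_G+C\varepsilon. \tag{6}
$$

*Step 2: transition.* On $\{(x,y):F(y)>0\}$, define the measure

$$
\tau(dx,dy):=\gamma\,\nu(dx)P(x,dy)\,\frac{F(y)}{(UG)(y)} .
$$

Since $F\le UG$, its first marginal is $(1-\ell)\nu$ for a function $\ell$ with $1/H\le\ell\le1$. For every tile function $\varphi$,

$$
\int G(x)\varphi(y)\,d\tau=\langle F\varphi\rangle .
$$

In particular, $\langle G\rangle-\langle F\rangle=\langle\ell G\rangle$.

Apply Hölder's inequality under $\tau$ to the identity

$$
G(x)^p=\big(G(x)^{p/2}F(y)^{p/2}\big)^{\frac{2s}{1+s}}\big(G(x)F(y)^{-s}\big)^{\frac p{1+s}} .
$$

By (3), the first bracket integrates to at most $\varrho\sqrt{I_GI_F}$, where $\varrho:=\rho+\nu(\Omega)$. The second integrates to $I_F$. Hence

$$
\big(I_G-\langle\ell G^p\rangle\big)^{1+s}\le\varrho^{2s}I_G^{\,s}I_F .
$$

Bernoulli's inequality now yields

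$$
I_F\ge\varrho^{-2s}\big(I_G-(1+s)\langle\ell G^p\rangle\big)\ge\varrho^{-2s}I_G-(1+Cs)\langle\ell G^p\rangle .
$$

Consequently,

$$
\langle\psi(G)\rangle-\langle\psi(F)\rangle=\frac{\langle\ell G\rangle-I_G+I_F}s\ge\theta(-2\ln\varrho)I_G+\big\langle\ell\,(\psi(G)-CG^p)\big\rangle .
$$

Since $\psi(x)\ge x^p\ln x$, we have $\psi(x)-Cx^p\ge\frac12\psi(x)_+-C'1_{\{x>0\}}$. Lemma 6 also gives $-2\ln\varrho\ge\kappa-\Delta-C_1\varepsilon$. Thus

$$
\langle\psi(G)\rangle-\langle\psi(F)\rangle\ge\theta(\kappa-\Delta-C_1\varepsilon)I_G+\frac{\langle\psi(G)_+\rangle}{2H}-C\varepsilon. \tag{7}
$$

*Step 3: comparison.* Since $\theta'\ge1$ on $[0,\infty)$, (6) and (7) imply

$$
(c_0s-\Delta-C_1\varepsilon)I_G+\frac{\langle\psi(G)_+\rangle}{2H}\le C\varepsilon .
$$

The lemma follows from $\langle G\rangle=I_G+s\langle\psi(G)\rangle$. ∎

### A.4 Choice of the Exponent

Put $D:=|\Delta|+H^{-1/2}$, so that $\Gamma\ge1/D$. If $C_1\varepsilon>D/4$, then $\varepsilon\Gamma\ge c$ and the trivial bound $|J^\sharp-J|\le1$ suffices. Otherwise, by Lemma 7, it is enough to prove $\langle G\rangle\le C\varepsilon\Gamma$.

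- If $\Delta\le-H^{-1/2}$, then $-\Delta-C_1\varepsilon\ge D/4$. Letting $s\downarrow0$ in Lemma 8 gives $\langle G\rangle\le C\varepsilon/D$.
- If $\Delta>-H^{-1/2}$, then $HD\le H\Delta_++2\sqrt H\le C\Gamma$. Set $s=2D/c_0$. When $s\le1/2$, Lemma 8 gives $\langle G\rangle\le C\varepsilon(1/D+HD)$. When $s>1/2$, we have $H\le CHD$, and (5) applies.

This proves the upper bound. ∎

## B Proof of Theorem 1: Lower Bound

All examples have one action, deterministic rewards and $p_0=\nu$.

### B.1 Chains with Prescribed Mixing

**Proposition 9 (Wiring).** Let $(E_i)$ and $(D_i)$ be two countable families, each consisting of disjoint sets, with $\nu(D_i)>0$ and $\nu(E_i)\le\rho^2\nu(D_i)$. Put $R=\mathcal X\setminus\bigcup_iE_i$ and

$$
P(x,\cdot)=\nu(\cdot|D_i)\quad(x\in E_i),\qquad P(x,\cdot)=\frac{\nu-\sum_i\nu(E_i)\nu(\cdot|D_i)}{\nu(R)}\quad(x\in R).
$$

Then $\nu P=\nu$, Assumption 1 holds, and $P(x,\cdot)\ge(1-\rho^2)\nu$ for $x\in R$.

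We say that $E_i$ is *wired* to $D_i$ and that $R$ is *unwired*.

*Proof.* The first and last claims follow from the definition. Given $X'$, the conditional law of $X$ dominates $(1-\rho^2)\nu(\cdot|R)$. The reversed kernel is therefore

$$
P^*=(1-\rho^2)\nu(\cdot|R)+\rho^2P_1
$$

for a Markov kernel $P_1$, and stationarity gives $\rho^2\nu P_1\le\nu$. For centered $h$,

$$
\operatorname{Var}_\nu(P^*h)=\rho^4\operatorname{Var}_\nu(P_1h)\le\rho^4\langle P_1(h^2)\rangle\le\rho^2\|h\|_2^2 .\qquad∎
$$

### B.2 Ladders

Let $\alpha_\pm$ be the probabilities of the values $a_\pm$ in Proposition 5, and put $\beta_\pm=\alpha_\pm a_\pm$. Then

$$
\sum_{\sigma=\pm}\beta_\sigma=1,\qquad\sum_{\sigma=\pm}\beta_\sigma\ln(\rho^2a_\sigma)=\Delta .
$$

**Definition 3 (Ladder).** Take $\eta,\lambda\in(0,1]$, $T\ge1$ and an even integer $N$ such that

$$
\lambda(2\eta-\Delta)+\frac{\lambda^2(1+\ln M)^2}8\le\frac1T,\qquad e^{-\lambda\eta N/2}\le\frac1T,\qquad N\ge N_0(\eta), \tag{8}
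$$

where $N_0(\eta)\ge3/\eta$ is fixed in the next proof. A ladder $L$ is a disjoint union of levels $L_0,\dots,L_N$, each a union of tiles, with the following properties.

1. For some $z>0$ and all $j$, $ze^{-\eta j}\le\nu(L_j)\le ze^{-\eta j+\eta/2}$.
2. Each tile is split into two *gates*, with $\nu$-proportions $\alpha_\pm$ and $\mu$-proportions $\beta_\pm$.
3. Let $k_\sigma=\lfloor\eta^{-1}\ln(\rho^2a_\sigma)\rfloor-1$. The $\sigma$-gates of $L_j$ are wired to $L_{j+k_\sigma}$ if $0\le j+k_\sigma\le N$, and to $L_{N/2}$ if $j+k_\sigma>N$. They are unwired if $j+k_\sigma<0$.

**Lemma 10.** Consider countably many disjoint ladders, possibly built on different tilings, and leave their complement $O$ unwired. Then Proposition 9 applies. If the estimator uses the tiling of a ladder $L$ and $H\ge T$, then

$$
\nu^\sharp(L)\ge c\,T\lambda\,\nu(L)\,\nu^\sharp(O). \tag{9}
$$

*Proof.* We first check the capacity condition of Proposition 9. Apart from the gates that overshoot $N$, the gates wired to $L_j$ have mass at most

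$$
ze^{-\eta j+\eta/2}\sum_\sigma\alpha_\sigma e^{\eta k_\sigma}\le\rho^2ze^{-\eta j-\eta/2}.
$$

Since $\eta k_\sigma\le\ln M$, the overshooting gates have total mass at most $Cze^{-\eta N}/\eta$. Choose $N_0(\eta)$ so that this fits into the spare capacity $\rho^2ze^{-\eta N/2}(1-e^{-\eta/2})$ of $L_{N/2}$.

To prove (9), define the tile function $V=1-e^{-\lambda\eta j}$ on $L_j$ and $V=0$ outside $L$. Under $\beta$, the step $\eta k_\sigma$ has mean at least $\Delta-2\eta$ and range at most $1+\ln M$. Hoeffding's lemma and (8) give

$$
\sum_\sigma\beta_\sigma e^{-\lambda\eta k_\sigma}\le e^{1/T}\le1+2/T .
$$

In each of the three wiring cases, a $\sigma$-gate of $L_j$ satisfies

$$
PV\ge1-e^{-\lambda\eta(j+k_\sigma)}-1/T .
$$

Also, $P_\gamma V\ge PV-1/H$. Hence the $\mu$-average of $P_\gamma V-V$ over any tile of $L$ is at least $-4/T$.

Outside $L$, the function $P_\gamma V-V$ is nonnegative. On $O$, it is at least $(1-\rho^2)\langle V\rangle\ge c\lambda\nu(L)$, because the levels with $\eta j\ge1$ carry a constant fraction of $\nu(L)$. Definition 1 now gives

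$$
0=\langle P_\gamma V-V\rangle_{\nu^\sharp}\ge c\lambda\nu(L)\nu^\sharp(O)-\frac4T\nu^\sharp(L).\qquad∎
$$

### B.3 The Term $\varepsilon\Gamma$

Put $x=1/(H|\Delta|+\sqrt H)$ and choose

$$
T=H,\qquad\eta=\frac1{4H},\qquad\lambda=\frac{c_2\Gamma}H=c_2(\Delta_++x).
$$

Since $x|\Delta|\le1/H$ and $x^2\le1/H$,

$$
-\lambda\Delta\le-c_2\Delta_+^2+c_2/H,\qquad\lambda^2\le2c_2^2(\Delta_+^2+1/H).
$$

Thus $\lambda\le1$ and (8) hold for a small constant $c_2>0$ and all large even $N$.

Let each level be one tile with two states, and let $O$ be a one-state tile. Choose $\nu(L_j)\propto e^{-\eta j}$ with $\nu(L)=\varepsilon/2$ and gate proportions $\alpha_\pm$. Define $\mu$ by making $w$ proportional to $1$ on the $+$ gates and to $M$ elsewhere. The $\mu$-proportions are then $\beta_\pm$, Assumption 2 holds, and $\|R_\chi\|_{L^1(\mu)}\le2\nu(L)=\varepsilon$.

Take $\bar r=1_L$. Then $J=\varepsilon/2$, while (9) gives $J^\sharp\ge y/(1+y)$ with $y=c\varepsilon\Gamma$. If $y\ge2\varepsilon$, it follows that

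$$
J^\sharp-J\ge\tfrac14\min\{1,y\}.
$$

If $y<2\varepsilon$, then $\Gamma\le C$, and the next example covers this term as well.

### B.4 The Term $\varepsilon\min\{H,\ln(1/\varepsilon)\}$

Let $N\ge0$ be the largest integer with $\varepsilon\sum_{k=0}^N\rho^{-2k}\le1/2$. Then $N+1\ge c\ln(1/\varepsilon)$.

Take states $x_k^\pm$, $0\le k\le N$, of mass $\varepsilon\rho^{-2k}/2$ each, and one further state carrying the remaining mass. Wire $x_k^\pm$ to $x_{k+1}^\pm$ for $k<N$. The pair $\{x_0^+,x_0^-\}$ is a tile, and all other tiles are singletons. With $u=(M-1)/(M+1)$, set $\mu(x_0^\pm)=(1\pm u)\varepsilon/2$ and $\mu=\nu$ elsewhere. Both assumptions hold, and the residual has norm $u\varepsilon$.

The equations $g=af$ and $f=Wg$ are solved by $g(x_k^\pm)=1\pm u(\gamma\rho^2)^k$, with $g=1$ at the remaining state. Indeed, the signed excess moves along each path with factor $\gamma$, and it cancels at the two unwired endpoints. Rewarding exactly the states $x_k^+$ gives

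$$
J^\sharp-J=\frac{u\varepsilon}2\sum_{k=0}^N\gamma^k\ge c\,\varepsilon\min\{H,\ln(1/\varepsilon)\}.
$$

The larger of the biases in B.3 and B.4 proves the lower bound. ∎

## C Proof of Theorem 2

Martingale convergence gives $\|R_\chi\|_{L^1(\mu)}\to0$ along the dyadic grids. If $\Delta<0$ or $\sup_mH_m<\infty$, then $\Gamma$ is bounded, so Theorem 1 gives $J_m^\sharp\to J$. It remains to construct the counterexamples.

**Placing ladders on grids.** Consider parameters satisfying (8), a slab $I\times[0,1)^{d-1}$ of width $v$, and a resolution $m$ with

$$
2^m\ge\frac{12e^{\eta N}}{\eta^2v}. \tag{10}
$$

The slab contains at least $vK/2$ of the $K=2^{md}$ tiles. Put $Z=\eta vK/6$ and assign $\lceil Ze^{-\eta j}\rceil$ tiles to $L_j$. By (10), $Ze^{-\eta N}\ge2/\eta$, so rounding costs a factor of at most $e^{\eta/2}$. The total number of tiles lies between $Z/(2\eta)$ and $3Z/\eta$. The ladder therefore fits in the slab and has volume at least $v/12$. Split each of its tiles into gates of relative volumes $\beta_\pm$.

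Do this in disjoint slabs of widths $v_k$, with $\sum_kv_k\le\zeta/M$, where we may assume $\zeta<1$. Let $w$ be proportional to $1$ on all $+$ gates and to $M$ elsewhere. The tiles of any one ladder then have equal $\nu$-mass and $\nu$-proportions $\alpha_\pm$, as Definition 3 requires. By Lemma 10, the wiring defines one environment in $\mathcal E(\rho,M)$.

Take $\bar r=1-1_O$, so that $J\le\zeta$. If ladder $k$ has resolution $m_k$ and $H_{m_k}\ge T_k$, then (9) gives

$$
1-J^\sharp_{m_k}=\nu^\sharp(O)\le\frac C{T_k\lambda_kv_k}. \tag{11}
$$

**The case $\Delta\ge0$ and $\sup_mH_m=\infty$.** Choose

$$
T_k=16^k,\qquad\eta_k=\frac1{4T_k},\qquad\lambda_k=c\,4^{-k},\qquad v_k=\frac{\zeta2^{-k}}M .
$$

For small $c$ and large even $N_k$, (8) holds. Choose increasing $m_k$ that satisfy (10) and $H_{m_k}\ge T_k$. The right side of (11) then tends to zero.

**The case $\Delta>0$ and $\sum_m1/H_m<\infty$.** Fix $\eta=\min\{1,\Delta/4\}$, and fix $\lambda$ so small that the left side of the first inequality in (8) is nonpositive. Put $T_m=\min\{H_m,m^2\}$. Then (8) holds with $N_m=O(\ln m)$.

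Since $\sum_m1/T_m<\infty$, there is a summable sequence $v_m\ge1/T_m$ with $v_mT_m\to\infty$. The right side of (10) grows at most polynomially in $m$. After discarding finitely many indices, we can therefore place a ladder at every resolution while keeping $\sum_mv_m\le\zeta/M$. Then (11) gives $J_m^\sharp\to1$. ∎

## D Proof of Theorem 3

Let $Q^\sharp$ be the unnormalized Q-function of the population tile model, and let $\operatorname{sp}Q^\sharp=\max Q^\sharp-\min Q^\sharp\le H$.

By the Chernoff bound, with probability at least $1-\delta/2$ every tile receives at least $n\mu_*/2$ samples. On this event, let $\hat\nu$ be the occupancy of the empirical model. As in equation (10) of Miyaguchi (2021), the resolvent identity gives

$$
\hat J-J^\sharp=\sum_B\hat\nu(B)\,z_B,
$$

where $z_B$ is the sample mean of $r_i+\gamma Q^\sharp(x_i')-Q^\sharp(x_i)$ over $x_i\in B$. Here the next action may be sampled from the target policy or averaged over it. Given the tiles of the $x_i$, these terms are independent and centered, with range at most $1+\operatorname{sp}Q^\sharp$. Hoeffding's inequality and a union bound prove the theorem with $\Lambda=\operatorname{sp}Q^\sharp$.

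It remains to bound the span when $\Delta<0$. Constants now depend on $(\rho,M)$, and $\varepsilon=\|R_\chi\|_{L^1(\mu)}$. On tile functions put $\mathsf Lh=W(ah)$. This operator preserves means and does not increase the $L^1$ norm. Choose $t$ large, then $s\in(0,1/2]$ small, so that with $q=1+s$,

$$
\vartheta^q:=(\rho+t^{-1/2})^{2s}e^{s\kappa+s^2\ln^2M/8}<1 .
$$

The set $E=\{|\mathsf Lh|>t\|h\|_1\}$ has mass at most $1/t$. The operator $1_EW$ thus has norm at most $1$ on $L^1$ and at most $\rho+t^{-1/2}$ on $L^2$. Riesz–Thorin interpolation and (4) give $\|\mathsf Lh\|_q\le\vartheta\|h\|_q+t\|h\|_1$. By iteration,

$$
\|\mathsf L^kh\|_q\le\vartheta^k\|h\|_q+C\|h\|_1. \tag{12}
$$

For centered $h$, interpolating $W^k-\langle\cdot\rangle$ gives $\|W^kh\|_q\le2\rho^{2ks/q}\|h\|_q$. Hölder's inequality gives $\|(\mathsf L-W)h\|_1\le M\varepsilon^{s/q}\|h\|_q$. Telescoping $\mathsf L^k-W^k$, we obtain

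$$
\|\mathsf L^kh\|_1\le\big(2\rho^{2ks/q}+kM\varepsilon^{s/q}\big)\|h\|_q .
$$

Applying (12) to $\mathsf L^kh$ now yields

$$
\|\mathsf L^{2k}h\|_q\le C\big(\vartheta^k+\rho^{2ks/q}+k\varepsilon^{s/q}\big)\|h\|_q .
$$

Choose $k$ large and then $\varepsilon_0$ small, so that the factor is at most $1/2$ for $\varepsilon\le\varepsilon_0$. Together with (12), this gives $\|\mathsf L^jh\|_q\le Ce^{-cj}\|h\|_q$ for every centered tile function $h$.

Finally, take $h=1_B/\nu(B)-1_{B'}/\nu(B')$ for two tiles $B,B'$. Since $W=U$ on centered functions, $\mathsf L^jh$ is the discounted difference of the two $j$-step densities of the tile model. Therefore

$$
|Q^\sharp(B)-Q^\sharp(B')|=\Big|\sum_{j\ge0}\langle a\bar r\,\mathsf L^jh\rangle\Big|\le\sum_{j\ge0}\min\Big\{2,\frac{Ce^{-cj}}{\nu_*}\Big\}\le C\ln\frac e{\nu_*}.\qquad∎
$$
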